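\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}

\title{On the Convergence of DC based Methods for Phase Retrieval:\\
A Proof by Counting Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Huang, Lai, Varghese and Xu on the
difference of convex functions (DC) algorithm for phase retrieval. It asserts
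that, for a real analytic objective, the iterates converge to a critical point at
a linear rate. The rate assertion is false as stated, and we give a counterexample
with three exact measurements in $\RR^2$. We prove convergence under the original
hypotheses, the linear rate under the \L ojasiewicz exponent $1/2$ used in the
original argument, and a power rate otherwise. All three conclusions follow from
one count of the steps of a given size. The proof needs no desingularizing
function, no uniformization over the cluster set and no recursion for the rates.
The same count applies to the $\ell_1$ algorithm for sparse signals. Finally, for
standard real phase retrieval, we show that the linear rate does hold from every
initial guess for almost all choices of $m\ge n+1$ measurement vectors.
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval}
Phase retrieval asks for a signal $\bfz\in\RR^n$, up to sign, given vectors
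$\bfa_1,\dots,\bfa_m$ and the values $b_i=|\langle\bfa_i,\bfz\rangle|^2$. See
\cite{BCE} for uniqueness, and \cite{CLS,GX,SQW} for the Wirtinger flow,
Gauss--Newton and trust region methods. Huang, Lai, Varghese and Xu \cite{HLVX}
replace $|t|^2$ by a nonnegative coercive convex function $f(t)$. They split the
objective $F(\bfx)=\sum_i(f(\langle\bfa_i,\bfx\rangle)-b_i)^2$ as $F_1-F_2$, where
\[
F_1(\bfx)=\sum_{i=1}^m\big(f(\langle\bfa_i,\bfx\rangle)^2+b_i^2\big),\qquad
F_2(\bfx)=2\sum_{i=1}^m b_if(\langle\bfa_i,\bfx\rangle),
\]
and apply the DC algorithm (cf.\ \cite{PL}):
\begin{equation}\label{DC}
\bfx^{(k+1)}\in\arg\min_{\bfx\in\RR^n}\;
F_1(\bfx)-\nabla F_2(\bfx^{(k)})^\top(\bfx-\bfx^{(k)}),\qquad k\ge1 .
\end{equation}
As in \cite{HLVX}, the minimizers are taken to exist, and complex signals are
treated as vectors in $\RR^{2n}$. The hypotheses of their main theorem are the
following.
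\begin{itemize}
\item[(A1)] $F_1,F_2$ are convex and differentiable on $\RR^n$, and $F=F_1-F_2$ is
real analytic.
\item[(A2)] The iterates lie in a bounded region $\cR$, and there are $L_1,\ell>0$
such that for $\bfx,\bfy\in\cR$,
\begin{gather*}
\|\nabla F_1(\bfx)-\nabla F_1(\bfy)\|\le L_1\|\bfx-\bfy\|,\\
F_2(\bfy)\ge F_2(\bfx)+\nabla F_2(\bfx)^\top(\bfy-\bfx)+\tfrac{\ell}{2}\|\bfy-\bfx\|^2 .
\end{gather*}
\end{itemize}
The region used in \cite{HLVX} is the sublevel set $\{F\le F(\bfx^{(1)})\}$, which
the iterates never leave. Theorem~3.2 of \cite{HLVX} asserts that, from any
initial guess, the iterates converge to a critical point $\bfx^*$ of $F$ and
\begin{equation}\label{linear}
\|\bfx^{(k+1)}-\bfx^*\|\le C\tau^k\qquad\text{for some } C>0,\ \tau\in(0,1).
\end{equation}

Results of this kind rest on the gradient inequality of \L ojasiewicz \cite{Loj}.
Absil, Mahony and Andrews \cite{AMA} applied it to descent methods, and Attouch
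and Bolte \cite{AB} derived rates from its exponent. For DC algorithms, see
Le Thi, Huynh and Pham Dinh \cite{LHP}, Arag\'on Artacho, Fleming and Vuong
\cite{AFV}, and Niu \cite{Niu,Niu26}. The statement closest to ours is
\cite[Theorem~3.1]{AFV}, and the most concise treatment we know is that of Lewis
and Tian \cite{LT}. After setting aside finite termination, these two proofs have
three parts.
\begin{itemize}
\item[(a)] The objective is composed with a concave desingularizing function, so
that the step lengths are bounded by a telescoping sum.
\item[(b)] This bound is shown to apply to all late iterates. One either traps
them in a ball by induction \cite{AFV}, or makes the inequality uniform over the
cluster set as in \cite{BST}; see \cite[Section~6]{LT}.
\item[(c)] The rates are extracted from a recursion
$s_k^\alpha\le\beta(s_k-s_{k+1})$ or its implicit form; see
\cite[Lemma~3.1]{AFV} and \cite[Section~3]{LT}.
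\end{itemize}

\subsection{Our contribution}
We cannot prove \cite[Theorem~3.2]{HLVX} as printed, because \eqref{linear} does
not follow from (A1) and (A2), even for $f(t)=t^2$ and exact data
(Theorem~\ref{counter}). The proof in \cite{HLVX} uses the exponent $1/2$ at a
cluster point. It justifies this through an invertible Hessian, which the
hypotheses do not guarantee. We prove the convergence assertion in full,
\eqref{linear} whenever that exponent is valid at the limit, and a power rate in
every other case (Theorem~\ref{main}).

This corrected statement is known (cf.\ \cite{LHP,AFV}), and our contribution is a
simpler proof. With $d_k=\|\bfx^{(k+1)}-\bfx^{(k)}\|$, the hypotheses immediately
give $M>0$ and $p\in(1,2]$ such that
\[
d_k^2+d_{k+1}^2+\cdots\le Md_k^p
\]
whenever $\bfx^{(k)}$ is near a fixed cluster point. Hence \emph{at most
$4Mt^{p-2}$ of the steps starting near that point have length in $(t/2,t]$.}
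Summing over small scales bounds the length of the path, and summing over large
scales gives the rates. Thus (a) and (c) are replaced by two geometric series.
Since the count is valid even if the iterates leave the neighborhood and return,
(b) reduces to one inequality. Finite termination needs no separate treatment.

The only result imported into the proof is the classical gradient inequality for
analytic functions, which the earlier proofs also need. Dyadic decomposition is a
standard device, and counting iterations scale by scale is familiar from restart
schemes (cf.\ \cite{RA}). We have not seen it used in place of (a)--(c).

\subsection{Organization}
Section~\ref{sec:counter} presents the counterexamples. Section~\ref{sec:main}
contains the whole proof of the convergence theorem and does not depend on the
other sections. Section~\ref{sec:sparse} applies the count to sparse signals. The
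Appendix shows that the printed statement is true for generic real measurements.

\section{On the Failure of the Linear Rate}\label{sec:counter}
In this section, we show that \eqref{linear} can fail for an open set of initial
guesses.

\begin{theorem}\label{counter}
Let $f(t)=t^2$, $\bfz=(1,0)^\top$ and $b_i=\langle\bfa_i,\bfz\rangle^2$, where
\[
\bfa_1=(1,1)^\top,\qquad \bfa_2=3^{1/4}(1,-1)^\top,\qquad \bfa_3=6^{1/4}(1,0)^\top .
\]
Let $\bfx^{(1)}=(u_1,v_1)^\top$ with $v_1>2u_1>0$. Then {\rm(A1)} and {\rm(A2)}
hold, the iterates converge to $\bfx^*=(0,1)^\top$, and
$\liminf_{k} k\|\bfx^{(k)}-\bfx^*\|\ge1$.
\end{theorem}

\begin{proof}
For $\bfx=(u,v)^\top$ we have
\[
F_1=(u+v)^4+3(u-v)^4+6u^4+10,\qquad F_2=20u^2-8uv+8v^2 .
\]
Here $F_1$ is convex and grows like $\|\bfx\|^4$, and $F_2$ is a positive definite
quadratic form. So \eqref{DC} is solvable, and (A1), (A2) hold with $\cR$ any ball
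containing $\{F\le F(\bfx^{(1)})\}$. Put
\[
U=u(u^2+v^2),\qquad V=v(3u^2-uv+v^2).
\]
Expanding gives $\nabla F_1(u,v)=8(5U-V,\,2V-U)^\top=\nabla F_2(U,V)$. Write
$\bfx^{(k)}=(u_k,v_k)^\top$. Since $\nabla F_2$ is injective, the optimality
condition $\nabla F_1(\bfx^{(k+1)})=\nabla F_2(\bfx^{(k)})$ becomes
\begin{equation}\label{back}
u_k=U(u_{k+1},v_{k+1}),\qquad v_k=V(u_{k+1},v_{k+1}).
\end{equation}
The quadratic factors of $U$ and $V$ are positive definite, so $u_k,v_k>0$ for all
$k$. Let $r_k=v_k/u_k$. With $r=r_{k+1}$, \eqref{back} gives
$r_k=r(r^2-r+3)/(r^2+1)$, and hence
\[
r_k-2=\frac{(r-2)(r^2-r+1)}{r^2+1},\qquad r_{k+1}-r_k=\frac{r(r-2)}{r^2+1}.
\]
By the first identity, $r_k>2$ for all $k$. By the second, $r_k$ increases and has
no finite limit. Therefore $r_{k+1}-r_k\to1$ and $r_k/k\to1$. Next,
$v_k=v_{k+1}^3(1-r^{-1}+3r^{-2})$ gives $\log v_{k+1}=\frac13\log v_k+o(1)$, so
$v_k\to1$. Consequently $ku_k=kv_k/r_k\to1$.
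\end{proof}

For other functions $f$, the rate can fail even when the limit is the true signal.

\begin{example}\label{scalar}
Take $n=m=1$, $\bfa_1=1$, $f(t)=1+t^2$ and $b_1=f(0)=1$. Then $F(x)=x^4$,
$F_2(x)=2+2x^2$, and \eqref{DC} reads $x_k=x_{k+1}+x_{k+1}^3$. If $x_1>0$, then
$x_k$ decreases to $0$ and
\[
x_{k+1}^{-2}-x_k^{-2}=(2+x_{k+1}^2)/(1+x_{k+1}^2)^2\to2 .
\]
Thus $x_k\sim(2k)^{-1/2}$.
\end{example}

\section{Convergence of the DC based Algorithm}\label{sec:main}
Throughout this section, $F_1$ and $F_2$ are any functions satisfying (A1) and
(A2), and $d_k=\|\bfx^{(k+1)}-\bfx^{(k)}\|$. We begin with two standard estimates
(cf.\ \cite{PL,HLVX}).

\begin{lemma}\label{descent}
For all $k\ge1$, we have $F(\bfx^{(k)})-F(\bfx^{(k+1)})\ge\frac{\ell}{2}d_k^2$ and
$\|\nabla F(\bfx^{(k)})\|\le L_1d_k$.
\end{lemma}

\begin{proof}
Minimality in \eqref{DC}, followed by (A2), gives
\[
F_1(\bfx^{(k+1)})-F_1(\bfx^{(k)})\le\nabla F_2(\bfx^{(k)})^\top(\bfx^{(k+1)}-\bfx^{(k)})
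\le F_2(\bfx^{(k+1)})-F_2(\bfx^{(k)})-\tfrac{\ell}{2}d_k^2 .
\]
Minimality also gives $\nabla F_1(\bfx^{(k+1)})=\nabla F_2(\bfx^{(k)})$. So
$\nabla F(\bfx^{(k)})=\nabla F_1(\bfx^{(k)})-\nabla F_1(\bfx^{(k+1)})$, which has
norm at most $L_1d_k$.
\end{proof}

With $\ell=0$, the first estimate uses only the convexity of $F_2$. This is why
the iterates remain in the initial sublevel set. Our main theorem is as follows.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. For any initial guess, $\sum_kd_k<\infty$ and the
iterates \eqref{DC} converge to a critical point $\bfx^*$ of $F$. Moreover, there
are $c,\delta>0$ and $p\in(1,2]$ with
\begin{equation}\label{loj}
|F(\bfx)-F(\bfx^*)|\le c\|\nabla F(\bfx)\|^p\qquad\text{for }\|\bfx-\bfx^*\|<\delta,
\end{equation}
and for every such $p$ there are $C>0$ and $\tau\in(0,1)$ such that, for all $k\ge1$,
\begin{equation}\label{rates}
\|\bfx^{(k+1)}-\bfx^*\|\le
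\begin{cases}
C\tau^k, & p=2,\\
Ck^{-(p-1)/(2-p)}, & p<2.
\end{cases}
\end{equation}
In particular, \eqref{linear} holds if the Hessian $\nabla^2F(\bfx^*)$ is invertible.
\end{theorem}

The inequality \eqref{loj} is classical. It is usually written with the exponent
$\theta=1/p\in[1/2,1)$.

\begin{theorem}[\L ojasiewicz \cite{Loj}; see also \cite{Fee}]\label{thm:loj}
If $F$ is real analytic near a point $\bfx^*\in\RR^n$, then \eqref{loj} holds for
some $c,\delta>0$ and $p\in(1,2]$.
\end{theorem}

The next lemma contains the count. It concerns an arbitrary sequence and involves
no objective function.

\begin{lemma}\label{count}
Let $\bfx^*$ be a cluster point of a sequence $\bfx^{(k)}$ with step lengths $d_k$.
Let $M,\delta>0$, $p\in(1,2]$ and $K=\{k:\|\bfx^{(k)}-\bfx^*\|<\delta\}$. Suppose that
\begin{equation}\label{tail}
\sum_{j\ge k}d_j^2\le Md_k^p\qquad\text{for all }k\in K .
\end{equation}
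Then $\bfx^{(k)}\to\bfx^*$, $\sum_kd_k<\infty$, and \eqref{rates} holds.
\end{lemma}

\begin{proof}
\emph{The count.} For $t>0$, let $N(t)$ be the number of $k\in K$ with
$t/2<d_k\le t$. Applying \eqref{tail} to the first such $k$, if there is one, gives
$N(t)\,t^2/4\le Mt^p$. That is,
\begin{equation}\label{N}
N(t)\le4Mt^{p-2}.
\end{equation}
These steps have total length at most $4Mt^{p-1}$. Summing over $t,t/2,t/4,\dots$,
we get
\begin{equation}\label{short}
\sum_{k\in K,\ d_k\le t}d_k\le M_1t^{p-1},\qquad M_1=\frac{4M}{1-2^{1-p}} .
\end{equation}

\emph{Convergence.} Since $K\ne\emptyset$, \eqref{tail} shows that all $d_k$ are at
most some $D>0$. So $\sum_{k\in K}d_k<\infty$ by \eqref{short}. The truncated
distance $\rho_k=\min(\|\bfx^{(k)}-\bfx^*\|,\delta)$ increases by at most $d_k$ at
a step $k\in K$, and cannot increase at any other step. Hence
\[
\sup_{j\ge k}\rho_j\le\rho_k+\sum_{j\in K,\ j\ge k}d_j .
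\]
The right side tends to $0$ along a subsequence, so $\bfx^{(k)}\to\bfx^*$. Thus $K$
contains all large $k$, and $\sum_kd_k<\infty$.

\emph{Rates.} Discarding finitely many terms affects only $C$, so we may assume
that $K$ contains every $k$. Suppose that at most $k$ steps are longer than $t$.
Then one of $d_1,\dots,d_{k+1}$ is at most $t$, and \eqref{tail} gives
$\sum_{j>k}d_j^2\le Mt^p$. Using \eqref{short} for the steps $d_j\le t$, and
$d_j\le d_j^2/t$ for the others, we obtain
\[
\|\bfx^{(k+1)}-\bfx^*\|\le\sum_{j>k}d_j\le(M_1+M)\,t^{p-1}.
\]
It remains to choose $t$ by \eqref{N}. If $p=2$, at most $4Mi$ steps are longer
than $2^{-i}D$, and we take $t=2^{-\lfloor k/(4M)\rfloor}D$. If $p<2$, at most
$\sum_{i\ge1}N(2^it)\le M_2t^{p-2}$ steps are longer than $t$, where
$M_2=4M/(2^{2-p}-1)$, and we take $t=(M_2/k)^{1/(2-p)}$. This proves \eqref{rates},
with $\tau=2^{-1/(4M)}$.
\end{proof}

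\begin{proof}[Proof of Theorem~\ref{main}]
The iterates are bounded, so they have a cluster point $\bfx^*$. By
Lemma~\ref{descent}, $F(\bfx^{(k)})$ decreases to $F(\bfx^*)$. Take any
$c,\delta,p$ satisfying \eqref{loj} at $\bfx^*$; they exist by
Theorem~\ref{thm:loj}. Whenever $\|\bfx^{(k)}-\bfx^*\|<\delta$,
Lemma~\ref{descent} gives
\[
\frac{\ell}{2}\sum_{j\ge k}d_j^2\le F(\bfx^{(k)})-F(\bfx^*)
\le c\|\nabla F(\bfx^{(k)})\|^p\le cL_1^pd_k^p .
\]
So Lemma~\ref{count} applies with $M=2cL_1^p/\ell$. The limit is critical because
$\|\nabla F(\bfx^{(k)})\|\le L_1d_k\to0$. If $\nabla^2F(\bfx^*)$ is invertible,
Taylor's formula gives $|F(\bfx)-F(\bfx^*)|=O(\|\bfx-\bfx^*\|^2)$ and
$\|\bfx-\bfx^*\|=O(\|\nabla F(\bfx)\|)$ near $\bfx^*$, so we may take $p=2$.
\end{proof}

\begin{remark}
In Example~\ref{scalar}, \eqref{loj} holds with $p=4/3$. The bound $Ck^{-1/2}$
given by \eqref{rates} is then the true order of the error.
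\end{remark}

\section{Sparse Phase Retrieval}\label{sec:sparse}
For sparse signals, the objective in \cite[Section~5]{HLVX} is
$\Phi=\lambda\|\cdot\|_1+F$ with $\lambda>0$, and the iteration is
\begin{equation}\label{prox}
\bfy^{(k+1)}=\arg\min_{\bfy}\;\lambda\|\bfy\|_1+\nabla F(\bfy^{(k)})^\top(\bfy-\bfy^{(k)})
+\tfrac{L_1}{2}\|\bfy-\bfy^{(k)}\|^2 .
\end{equation}
Its convergence is proved there by a second argument of type (a), (b). We deduce
it from Lemma~\ref{count}. The nonsmooth term is handled by restricting to smooth
pieces, as in \cite[Theorem~4.3]{LT}. Write
$\partial\Phi=\nabla F+\lambda\,\partial\|\cdot\|_1$.

\begin{theorem}
Assume {\rm(A1)}, and assume that {\rm(A2)} holds for the iterates \eqref{prox}
with a convex region $\cR$. Then $\bfy^{(k)}$ converges to a point $\bfy^*$ with
$0\in\partial\Phi(\bfy^*)$.
\end{theorem}

\begin{proof}
Let $d_k=\|\bfy^{(k+1)}-\bfy^{(k)}\|$. By (A2) and the convexity of $\cR$, and then
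by minimality in \eqref{prox},
\begin{align*}
F(\bfy^{(k+1)})-F(\bfy^{(k)})
&\le\nabla F(\bfy^{(k)})^\top(\bfy^{(k+1)}-\bfy^{(k)})+\tfrac{L_1-\ell}{2}d_k^2\\
&\le\lambda\|\bfy^{(k)}\|_1-\lambda\|\bfy^{(k+1)}\|_1-\tfrac{\ell}{2}d_k^2 .
\end{align*}
So step $k$ lowers $\Phi$ by at least $\ell d_k^2/2$. If $\bfy^*$ is a cluster
point, then $\Phi(\bfy^{(k)})$ decreases to $\Phi(\bfy^*)$ and $d_k\to0$. The
optimality condition for \eqref{prox} says that
\[
\bfw_k:=\nabla F(\bfy^{(k+1)})-\nabla F(\bfy^{(k)})-L_1(\bfy^{(k+1)}-\bfy^{(k)})
\in\partial\Phi(\bfy^{(k+1)}).
\]
As $\nabla F$ is Lipschitz on bounded sets, $\|\bfw_k\|\le Ld_k$ for some $L$.
Since $\partial\Phi$ has closed graph, $0\in\partial\Phi(\bfy^*)$.

Let $\bfy$ be near $\bfy^*$, with sign vector $\sigma\in\{0,\pm1\}^n$. Then
$\sigma$ agrees with the signs of the nonzero entries of $\bfy^*$. Let $E_\sigma$
be the coordinate subspace given by the support of $\sigma$, and let $\Phi_\sigma$
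be the restriction of $F+\lambda\langle\sigma,\cdot\rangle$ to $E_\sigma$. This
analytic function agrees with $\Phi$ at $\bfy$ and at $\bfy^*$. Its gradient at
$\bfy$ is the orthogonal projection onto $E_\sigma$ of any
$\bfw\in\partial\Phi(\bfy)$. Apply Theorem~\ref{thm:loj} to the finitely many
$\Phi_\sigma$ and take the smallest exponent, as we may because their gradients
are bounded near $\bfy^*$. We obtain $c,\delta>0$ and $p\in(1,2]$ with
\[
|\Phi(\bfy)-\Phi(\bfy^*)|\le c\|\bfw\|^p\qquad
\text{for }\|\bfy-\bfy^*\|<\delta,\ \bfw\in\partial\Phi(\bfy).
\]
Discard finitely many terms so that all $d_k\le\min(1,\delta/2)$. If
$\|\bfy^{(k)}-\bfy^*\|<\delta/2$, then
\[
\sum_{j\ge k}d_j^2\le d_k^2+\frac{2}{\ell}\big(\Phi(\bfy^{(k+1)})-\Phi(\bfy^*)\big)
\le\Big(1+\frac{2cL^p}{\ell}\Big)d_k^p .
\]
Lemma~\ref{count} now gives $\bfy^{(k)}\to\bfy^*$.
\end{proof}

\section{Appendix}
Here we show that the measurements of Theorem~\ref{counter} are exceptional. Fix
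$\bfz\in\RR^n\setminus\{0\}$, and let $f(t)=t^2$,
$b_i=\langle\bfa_i,\bfz\rangle^2$ and $B=\sum_ib_i\bfa_i\bfa_i^\top$. Then
$F_2(\bfx)=2\bfx^\top B\bfx$ and
\begin{equation}\label{hess}
\nabla^2F(\bfx)=4\sum_{i=1}^m\big(3\langle\bfa_i,\bfx\rangle^2-b_i\big)\bfa_i\bfa_i^\top,
\qquad \nabla^2F(0)=-4B,\qquad \nabla^2F(\pm\bfz)=8B .
\end{equation}
We use the standard transversality argument (cf.\ \cite{GP}). It rests on Sard's
theorem: the critical values of a $C^\infty$ map between manifolds form a set of
measure zero.

\begin{theorem}\label{morse}
Let $m\ge n+1$. For Lebesgue almost every $A=(\bfa_1,\dots,\bfa_m)\in\RR^{mn}$, the
matrix $B$ is positive definite and $\nabla^2F$ is invertible at every critical
point of $F$.
\end{theorem}

\begin{proof}
For almost every $A$, the $\bfa_i$ span $\RR^n$ and all $b_i>0$. Then $B$ is
positive definite, and \eqref{hess} settles the points $0,\pm\bfz$. For the other
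points, write
\[
G(\bfx,A):=\tfrac14\nabla F(\bfx)=\sum_{i=1}^mc_i\bfa_i,\qquad
c_i=\langle\bfa_i,\bfx\rangle\langle\bfa_i,\bfx-\bfz\rangle\langle\bfa_i,\bfx+\bfz\rangle .
\]

Consider first the pairs $(\bfx,A)$ with $\bfx\notin\{0,\pm\bfz\}$ and all $c_i=0$.
For some $\epsilon\in\{0,\pm1\}^m$, each $\bfa_i$ is orthogonal to the nonzero
vector $\bfx-\epsilon_i\bfz$. For fixed $\epsilon$, these pairs form a manifold of
dimension $n+m(n-1)<mn$. So almost every $A$ occurs in no such pair.

Now consider the open set of pairs where some $c_i\ne0$. The derivative of $G$ with
respect to $\bfa_i$ is $c_iI+\bfa_i(\nabla_{\bfa_i}c_i)^\top$. Since $c_i$ is
homogeneous of degree $3$ in $\bfa_i$, its determinant is
$c_i^{n-1}(c_i+3c_i)\ne0$. Hence the zeros of $G$ in this open set form a manifold
of dimension $mn$. On this manifold, the differential of the projection
$(\bfx,A)\mapsto A$ has kernel $\ker\nabla^2F(\bfx)\times\{0\}$. By Sard's theorem,
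for almost every $A$ this kernel is trivial at all points over $A$.
\end{proof}

\begin{corollary}
In the setting of this section, \eqref{linear} holds in each of the following cases.
\begin{itemize}
\item[(1)] $F_2$ is strongly convex and the limit is $\pm\bfz$.
\item[(2)] $m\ge n+1$, $A$ lies outside the null set of Theorem~\ref{morse}, and the
initial guess is arbitrary. Standard Gaussian measurement vectors avoid this null
set with probability one.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases $B$ is positive definite, so the $\bfa_i$ span $\RR^n$ and $F_1$
grows like $\|\bfx\|^4$. Thus \eqref{DC} is solvable, and (A1), (A2) hold on a ball
containing the initial sublevel set. The Hessian at the limit is invertible by
\eqref{hess} or by Theorem~\ref{morse}, and Theorem~\ref{main} gives \eqref{linear}.
\end{proof}

\end{document}
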